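# Drift and Perfect Play in Competitive Coevolution of Games with Resignation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosin and Belew suggested that mutation in a winning population creates weakened opponents that guide the losing population. We prove this for all finite, alternating, win/lose games of perfect information without chance, provided that strategies have one gene per position and that a player may always resign. Suppose there are $N$ positions, with at most $\Delta$ moves at each.

Our main result concerns the standard infinite-population genetic algorithm with roulette wheel selection on simple fitness and gene-pool recombination. At any positive mutation rate up to $1/(65\Delta^2N)$, and at *every* equilibrium, the most frequent alleles of the winning population form a perfect strategy. Without resignation this fails even at exponentially small mutation rates. We do not prove that these dynamics converge.

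We also give two time bounds for finite populations with competitive fitness sharing. With a low mutation rate and polynomial population size, hosts defeat any imperfect strategy whose copies are allowed to drift, in no more generations than the longest play has moves. A variant that repeats such contests, mutating a random final segment of a suitably ordered genome, finds a perfect strategy in polynomially many games.

## 1 Introduction

In competitive coevolution, two populations supply each other's fitness tests. Following Rosin and Belew (1996b), we call the individuals being evaluated *hosts* and their opponents *parasites*. The hope is that each population keeps exposing the other's flaws until one of them plays perfectly.

Two well-known failures stand in the way. The populations may settle into a "mediocre stable state," in which both play badly and neither is pushed to improve (Ficici & Pollack, 1998). They may also become "disengaged," with one side winning so reliably that the other has nothing to learn from (Cartlidge & Bullock, 2004). Both failures are natural when exploiting a flaw takes many coordinated changes, none of which wins a game by itself.

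Rosin and Belew (1996b, Section 7.6) proposed that coevolution contains its own remedy, which they called drift. A population that always wins is under little selection, so it accumulates damaged individuals. Victories over these individuals might lead the other side, step by step, to a victory over the undamaged type. Their evidence was an experiment on Nim. It is not clear that the effect should hold in general, since beating a damaged opponent need not teach anything about beating a healthy one.

In this paper we show that one condition suffices: every position should offer a move that loses at once. We call this move *resignation*. Chomp already has one, since a player may eat the poisoned square. Any other game can be given one without changing its winner, for example by including an allele that encodes an illegal move. For alternating win/lose games without chance or hidden information, with one gene per position, we prove three results.

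1. **There are no mediocre equilibria** (Theorem 3). This holds for the infinite-population genetic algorithm (GA) with simple fitness, roulette wheel selection and gene-pool recombination. For bounded $\Delta$, the permitted mutation rate has the customary order $1/N$.

2. **Drift leads hosts to a victory over any imperfect strategy** (Theorem 5). This holds for two finite populations under competitive fitness sharing and roulette wheel selection, with a low mutation rate, when the parasites start as copies of that strategy.

3. **An arms race can reach perfect play in polynomial time** (Theorem 8). This uses a modified algorithm, which sees only who won each game and keeps no hall of fame. It needs the genes to be ordered so that play moves forward along the genome.

We then give examples of what goes wrong when resignation, sharing or drift is removed.

## 2 Motivation

### 2.1 Earlier Theory

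Rosin and Belew (1996b) compared the equilibria of simple and shared fitness under selection alone. Their model has no mutation, so its equilibria may consist of arbitrarily poor strategies. Their theory of competitive learning (1996a) does give time bounds, but it assumes small teaching sets and an idealized search procedure.

Evolutionary game theory has studied what happens in a fixed game as mutation vanishes. Hart (2002) obtains backward induction in game trees, in a stochastic model with large populations. Bauer, Broom and Alonso (2019) relate limits of mutation–selection equilibria to Nash equilibria. For a GA we need to know how small the mutation rate must be as the game grows. Section 5.1 shows that, without resignation, even an exponentially small rate can be too large.

The closest runtime result is due to Benford and Lehre (2024). They show that a single-population gene-pool algorithm solves an impartial game in $N^{O(s)}$ games, where $s$ is a parameter of the game graph called switchability. They do not assume resignation. Theorem 8 does assume it and uses a different algorithm, but its exponent is fixed and the game need not be impartial.

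There is also a parallel with policy gradient methods. Their stationary points are known to be nearly optimal when the relevant states are visited often enough (Agarwal, Kakade, Lee, & Mahajan, 2021; Daskalakis, Foster, & Golowich, 2020). Those bounds depend on a ratio of visiting probabilities that can be exponentially large. In Theorem 3, the necessary visits are a consequence of the opponent's mutation.

### 2.2 Why Resignation Helps

Suppose that a position of the winning side occurs in a fraction $d$ of all games. Mutation at rate $\mu$ creates resigning alleles there, and selection removes them at a rate of about $d$. Their frequency therefore settles at the order of $\mu/d$. This is the mutation–selection balance of Haldane (1937), and an instance of the rare-enemy effect of Dawkins and Krebs (1979).

The losing side is thus rewarded for reaching positions that it seldom reaches. Reinforcement learning methods build in such rewards deliberately (Brafman & Tennenholtz, 2002), or keep a record of how to return to each state (Ecoffet, Huizinga, Lehman, Stanley, & Clune, 2021). Here the reward arises although the GA never observes a position.

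The reward is tiny, and might seem too weak to overcome the losing side's own mutation. However, roulette wheel selection divides by mean fitness, and the losing side's mean fitness is tiny too. Section 4.1 makes this comparison precise.

## 3 Methods

### 3.1 Representation of Games and Strategies

A game has positions $1,\dots,N$ and two *results*, a win for each player. A *node* is a position or a result. Play starts at position 1.

Each position $s$ belongs to one player, its *owner*, and has $k_s\le\Delta$ moves, where $\Delta\ge2$. A move leads to a result or to a higher-numbered position of the other player. Every node is reachable, and no play has more than $L$ moves. The game *allows resignation* if each position has a designated move that leads directly to its owner's loss.

A strategy has one gene for each position of its player, and the alleles are the moves. A strategy is *perfect* if it defeats every opposing strategy. To *redraw* a gene is to replace it with a uniformly random allele, possibly the same one. The *knockout* $p^t$ is the strategy $p$ with its gene at $t$ set to resignation.

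### 3.2 Infinite Populations with Simple Fitness

There is one population for each player. Under gene-pool recombination, the genes of an individual are independent (Mühlenbein, 1997). A *state* therefore consists of allele frequencies $x(s,a)>0$, summing to 1 at each position $s$. The *simple fitness* of an individual is the fraction of the opposing population that it defeats.

For a game between random members of the two populations, define:

- $d(s)$, the probability that play reaches $s$;
- $U_s$, the probability that the owner of $s$ wins the whole game, which is the mean fitness of that population;
- $A(s,a)$, the owner's probability of winning after move $a$ at $s$, minus the owner's probability of winning from $s$.

Note that $\sum_a x(s,a)A(s,a)=0$, and that $d(s)$ and $U_s$ are positive.

Whether play reaches $s$ depends only on earlier genes, and what follows a move at $s$ depends only on later ones. The carriers of allele $a$ therefore have mean fitness $U_s+d(s)A(s,a)$.

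A generation consists of roulette wheel (fitness-proportionate) selection, recombination, and redrawing each gene with probability $\mu$. The new frequencies are

$$x'(s,a)=(1-\mu)\,x(s,a)\left(1+\frac{d(s)A(s,a)}{U_s}\right)+\frac{\mu}{k_s}.\tag{1}$$

Benford and Lehre (2024, Lemma 3.2) derive the analogous selection formula for tournaments.

An *equilibrium* has $x'=x$. One always exists by Brouwer's theorem, applied to the states with $x(s,a)\ge\mu/k_s$. More generally, a state is *stalled* if $x'(s,a)\le(1+\mu)\,x(s,a)$ for every allele.

### 3.3 Finite Populations with Shared Fitness

Under *competitive fitness sharing* (Rosin & Belew, 1996b), each opponent divides one unit of fitness equally among the individuals that defeat it. If all fitnesses are zero, we let the roulette wheel choose uniformly.

The *sharing GA* has two populations of size $M$, and every individual plays every opponent. Each population is then replaced by $M$ independent children, each made as follows.

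1. Two parents are selected independently by roulette wheel on shared fitness.
2. A random crossover mask, independent of the parents, determines which parent supplies each gene. Any distribution of masks is allowed, provided that the first parent is copied whole with probability at least $1/2$.
3. Each gene is redrawn independently with probability $\mu$.

### 3.4 The Windowed Arms Race

Our last method keeps one champion for each player. In each round, the losing champion's descendants evolve against mutants of the winning champion. Only genes after a random cut point may change. Figure 1 gives the details.

```
Choose any champion for each player
Repeat for R rounds
    Play the champions; call the winner p and the loser h
    Choose c uniformly from 1..N
    Window    = the genes of h at positions c or higher
    Parasites = all strategies differing from p in exactly one gene
    Hosts     = M copies of h
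    For L generations (none if the window is empty)
        Compute the shared fitness of the hosts
        Replace the hosts by M independent children:
            select a parent by roulette wheel
            redraw one uniformly chosen gene in the window
        If some host defeats p
            Make it champion in place of h, and end the round
Play the champions and output the winner
```

Figure 1: The Windowed Arms Race

## 4 Analysis

Throughout this section, the game allows resignation.

### 4.1 Equilibria Are Perfect

#### 4.1.1 Definitions and Stall Conditions

Fix a stalled state of (1), and suppose that $0<\mu\le1/(65\Delta^2N)$. Put $\nu=\mu/(1-\mu)$, so that $\nu\le1/(64\Delta^2N)$. Rearranging the definition of a stall gives, for every allele,

$$d(s)A(s,a)\le\nu\,U_s\left(2-\frac{1}{k_s\,x(s,a)}\right).\tag{2}$$

Call the player with the larger mean fitness the *leader* and the other the *trailer*, breaking a tie arbitrarily. Let $u\le1/2$ be the trailer's mean fitness. Let $W(v)$ be the trailer's probability of winning from node $v$, so that $W(1)=u$.

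For a leader's position $t$, let $r(t)$ be the frequency of resignation at $t$. We call $t$ *safe* if $W(t)\le1/(4\Delta)$.

#### 4.1.2 Quality of Stalled States

We first show that one side must be far ahead.

**Lemma 1** *We have $u\le2\nu N\le1/(32\Delta^2)$.*

**Proof:** Along a random play, $W$ starts at $u$ and ends at 0 or 1. The expected absolute difference between its first and last values is $2u(1-u)$. A move $a$ at $s$ changes $W$ by $|A(s,a)|$ in absolute value. By the triangle inequality,

$$2u(1-u)\le\sum_s d(s)\sum_a x(s,a)\,|A(s,a)|.$$

At each position $A$ has mean zero, so the mean of $|A|$ is twice the mean of its positive part. By (2), $d(s)A(s,a)\le2\nu(1-u)$ for every allele. The right side is therefore at most $4\nu N(1-u)$. □

The next lemma is the central step. A position can look safe only if it is visited often enough to keep resignation rare. Those visits are enough for the trailer to have nearly optimized its reply.

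**Lemma 2** *Let $t$ be safe, and let move $a$ at $t$ lead to a position $s$. If some move at $s$ leads to the node $v$, then*

$$W(v)\le W(s)+\frac{r(t)}{4\Delta\,x(t,a)}.$$

**Proof:** Write $r=r(t)$. Since $r\le W(t)$, we have $1/(\Delta r)\ge4$. Apply (2) to the resigning allele at $t$, using $A\ge-1$ and $U_t\ge1/2$:

$$d(t)\ge\nu\,U_t\left(\frac1{\Delta r}-2\right)\ge\frac{\nu}{4\Delta r}.$$

Position $s$ belongs to the trailer, so $U_s=u$. Also $d(s)\ge d(t)\,x(t,a)$. Applying (2) at $s$ gives

$$W(v)-W(s)\le\frac{2\nu u}{d(s)}\le\frac{8\Delta u\,r}{x(t,a)}.$$

The claim follows from Lemma 1. □

A *fittest strategy* uses, at each gene, an allele whose carriers have the highest mean fitness. A *consensus strategy* uses a most frequent allele at each gene.

**Theorem 3** *Let the game allow resignation, and let $0<\mu\le1/(65\Delta^2N)$. In every stalled state of (1):*

*(a) every fittest strategy of the leader is perfect;*

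*(b) no strategy defeats more than a fraction $11\Delta N\mu$ of the leader's population.*

*In every equilibrium, each consensus strategy of the leader is perfect.*

**Proof:** Fix any strategy for the trailer. Let $v_0$ be position 1 if the leader moves first, and otherwise the node reached by the trailer's first move. Since $d(1)=1$, inequality (2) and Lemma 1 give

$$W(v_0)\le(1+2\nu)u\le\frac1{4\Delta}.$$

(a) Let $t$ be safe, and let a fittest allele $a$ at $t$ lead to the node $s$. Then $s$ minimizes $W$ among the successors of $t$. Hence $W(s)\le W(t)\le1/2$, and

$$W(t)\ge r(t)+(1-r(t))W(s)\ge W(s)+\frac{r(t)}2.$$

If $s$ is a result, then $W(s)<1$ shows that the leader has won.

Otherwise, note that $A(t,a)\ge0$, so (2) gives $x(t,a)\ge1/(2\Delta)$. By Lemma 2, every reply at $s$ leads to a node $v$ with

$$W(v)\le W(s)+\frac{r(t)}2\le W(t).$$

Thus $v$ is a safe position or a win for the leader. By induction from $v_0$, the leader wins.

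(b) Let the trailer's strategy play a random member of the leader's population. Starting at $v_0$, advance by one leader's move and the reply, if there is one. Stop on reaching a result or a leader's position that is not safe. Let $Z$ be the value of $W$ at the stopping node.

At a safe position $t$, the leader's random move leaves the expectation of $W$ unchanged. By Lemma 2, the reply raises this expectation by at most

$$\sum_a x(t,a)\,\frac{r(t)}{4\Delta\,x(t,a)}\le\frac{r(t)}4.$$

The expected sum of $r(t)$ over the safe positions visited equals the probability $\rho$ that the process ends with the leader resigning. So $E[Z]\le W(v_0)+\rho/4$. Resignation gives $Z=1$, so $\rho\le E[Z]$. Together these give $E[Z]\le\frac43W(v_0)$.

The trailer can win only if $Z>1/(4\Delta)$. By Markov's inequality and Lemma 1, this has probability at most

$$4\Delta\cdot\tfrac43(1+2\nu)\cdot2\nu N\le11\Delta N\mu,$$

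where we used $\mu\le1/260$.

Finally, an equilibrium is stalled and satisfies

$$x(s,a)\left(\nu-\frac{d(s)A(s,a)}{U_s}\right)=\frac{\nu}{k_s}.$$

At each position, frequency is therefore a strictly increasing function of $A(s,a)$. The consensus strategies are exactly the fittest strategies, and (a) applies. □

In particular, the player who loses under perfect play never leads in a stalled state. Until one population has a perfect fittest strategy, some allele grows by a factor greater than $1+\mu$ in every generation.

### 4.2 Catching Up with a Drifting Opponent

We now turn to finite populations. Under sharing, each knockout creates a niche for the hosts that reach one particular position. The accounting below is that of Rosin and Belew's extinction bound (1996b, Section 4.2).

**Lemma 4** *Suppose that no current host defeats $p$, and that some current host reaches the parasites' position $t$ when playing $p$. Suppose also that a fraction at least $\theta$ of the parasites are copies of $p^t$. Then with probability at least $\theta$, roulette wheel selection on shared fitness chooses a host that reaches $t$ against $p$.*

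**Proof:** A host that does not reach $t$ against $p$ plays the same game against $p^t$, and loses. A host that reaches $t$ defeats $p^t$. So each copy of $p^t$ gives its whole unit of fitness to hosts that reach $t$. The total fitness of all hosts is at most the number of parasites. □

The next theorem treats the design of Rosin and Belew's drift experiment. Both populations evolve, and the knockouts arise by ordinary mutation.

**Theorem 5** *Let the game allow resignation, and let $p$ be any imperfect strategy. Start the sharing GA with arbitrary hosts and with $M$ copies of $p$ as parasites. Suppose that $0<\delta<1$ and*

$$0<\mu\le\frac1{16NL^2},\qquad M\ge\frac{64\Delta^2}{\mu^2}\ln\frac{3L}{\delta}.$$

*Then with probability at least $1-\delta$, a host that defeats $p$ appears within $L$ generations.*

**Proof:** Choose a strategy $h^*$ that defeats $p$. Let $s_1,\dots,s_\ell$ be its positions on that play, so that $\ell\le L$. If $\ell=0$, every host defeats $p$. Otherwise every host reaches $s_1$ against $p$. For $i\ge2$, let $t_i$ be the position just before $s_i$ on the play.

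Put $\theta=\mu/(16\Delta)$. Let $m_g$ be the mean number of genes in which a parasite of generation $g$ differs from $p$. Call a generation $g<\ell$ *good* if $m_g\le4gN\mu$ and, when $g\ge1$, both of the following hold:

- some host reaches $t_{g+1}$ against $p$;
- a fraction at least $\theta$ of the parasites equal $p^{t_{g+1}}$.

Generation 0 is good. Suppose that generation $g$ is good and that none of its hosts defeats $p$. We examine generation $g+1$. Note that mutation sets a specified gene to a specified allele, and touches no other gene, with probability at least $(\mu/\Delta)(1-N\mu)\ge\mu/(2\Delta)$.

*Hosts.* A selected parent reaches $s_{g+1}$ against $p$ with probability at least $\theta$. This is immediate for $g=0$, and follows from Lemma 4 otherwise. With probability at least

$$\theta\cdot\frac12\cdot\frac{\mu}{2\Delta}=\frac{\mu^2}{64\Delta^2},$$

a child is a copy of such a parent with the move of $h^*$ at $s_{g+1}$. This child defeats $p$ if $g+1=\ell$, and reaches $t_{g+2}$ otherwise. The probability that no such child appears is at most $\exp(-M\mu^2/(64\Delta^2))$.

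*Parasites.* These matter only if $g+1<\ell$. Since $p$ defeats all hosts, no parasite has higher shared fitness. Its frequency is at least $1-m_g\ge3/4$. Thus $p$ is selected with probability at least $1/2$, and each individual is selected with probability at most $1/(M(1-m_g))$.

A child therefore equals $p^{t_{g+2}}$ with probability at least $\mu/(8\Delta)=2\theta$. By the Chernoff bound, the frequency of this knockout falls below $\theta$ with probability at most $\exp(-M\mu/(64\Delta))$.

Crossover preserves expected allele frequencies, so the expected distance of a child from $p$ is at most

$$\frac{m_g}{1-m_g}+N\mu\le m_g+2m_g^2+N\mu\le m_g+3N\mu.$$

The last step uses $2m_g^2\le32L^2N^2\mu^2\le2N\mu$. Distances lie in $[0,N]$. By Hoeffding's inequality, $m_{g+1}>m_g+4N\mu$ has probability at most $\exp(-2M\mu^2)$.

Each of these three failure probabilities is at most $\delta/(3L)$. Summing over at most $L$ generations proves the theorem. □

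### 4.3 Length of the Arms Race

Defeating one opponent after another does not by itself solve a game, because a new champion may forget what its predecessor knew. We show that the champions of Figure 1 change as little as possible, and that this protects their past gains.

Consider a round with winner $p$ and loser $h$. A *response* is a strategy that defeats $p$ and differs from $h$ only in the window. A *nearest response* is one that differs from $h$ in as few genes as possible. Every gene changed by a nearest response lies on its play against $p$, since any other change could be undone.

A round *succeeds* if it installs a nearest response, or if no response exists.

**Lemma 6** *Given any champions and any window, a round succeeds with probability at least $1-L\exp(-M/(N\Delta)^2)$.*

**Proof:** Let $h^*$ be a nearest response, with changed genes $c_1<\dots<c_D$. Then $1\le D\le L$. For $j\ge2$, let $t_j$ be the position just before $c_j$ on the play of $h^*$ against $p$.

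A host of generation $j$ differs from $h$ in at most $j$ genes. So no host defeats $p$ before generation $D$, and any host of generation $D$ that does so is a nearest response.

Let $j<D$, and consider a host of generation $j$ that reaches $c_{j+1}$ against $p$. It has at least $j$ changes before $c_{j+1}$. Otherwise, its genes before $c_{j+1}$ and the genes of $h^*$ from there on would form a response with fewer than $D$ changes. It therefore agrees with $h$ from $c_{j+1}$ on.

Give this host the move of $h^*$ at $c_{j+1}$. It then follows the play of $h^*$ through $t_{j+2}$ to $c_{j+2}$, or to a win if $j+1=D$.

In generation 0, all hosts reach $c_1$. For $1\le j<D$, suppose that some host of generation $j$ reaches $t_{j+1}$. There are at most $N\Delta$ parasites, and $p^{t_{j+1}}$ is one of them. By Lemma 4, a selected parent reaches $c_{j+1}$ with probability at least $1/(N\Delta)$.

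The required mutation also has probability at least $1/(N\Delta)$. Each of the $D$ steps therefore fails with probability at most $\exp(-M/(N\Delta)^2)$. □

A strategy *secures* a node if it wins from that node against every opponent. A move is *abandoned* if its owner's champion does not use it and it leads to a node secured by the other champion. The number of abandoned moves is our measure of progress.

Suppose that $p$ is imperfect. The play of $h$ against $p$ starts at a node that $p$ does not secure and ends at one that it does. Call the last unsecured node on this play the *critical position*. It belongs to the player of $h$, since $p$ secures any position from which it moves to a secured node.

**Lemma 7** *After a successful round, every previously abandoned move is still abandoned. If $p$ is imperfect and the cut $c$ is the critical position, then at least one more move is abandoned.*

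**Proof:** Suppose that the nearest response $h'$ replaces $h$. Every newly adopted move lies on a play that $p$ loses, so it does not lead to a node secured by $p$. The abandoned moves of this player therefore remain abandoned.

For the other player's moves, it suffices to show that $h'$ secures every node that $h$ secures. Let $v$ be the first node on the play of $h'$ against $p$ that $h$ secures. It exists because the final result is such a node.

If $v$ is a position, then restoring the genes of $h$ from $v$ on still gives a response. So $h'$ has no changes from $v$ on. In either case, all changed genes lie on the play before $v$, at positions that $h$ does not secure.

Any play of $h$ that starts at a node it secures stays among such nodes. On these, $h'$ agrees with $h$. This proves the first claim.

Now let $c$ be the critical position. Some strategy defeats $p$ from $c$. Using the genes of $h$ before $c$ and that strategy's genes from $c$ on gives a response, so a successful round installs one.

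Every response reaches $c$ against $p$, since the earlier genes cannot change. The move of $h$ at $c$ leads to a node secured by $p$. The new champion must therefore drop this move, which becomes abandoned. □

Kukushkin (2002) showed that improvements confined to the new line of play cannot cycle in a game tree. Lemma 7 uses the same kind of restriction. The window gives a count in terms of positions, which may be exponentially fewer than the nodes of the tree.

**Theorem 8** *Let the game allow resignation, let $0<\delta<1$, and set*

$$R=\left\lceil2N^2\Delta+8N\ln\frac2\delta\right\rceil,\qquad M=\left\lceil(N\Delta)^2\ln\frac{2RL}{\delta}\right\rceil.$$

*From any initial champions, the windowed arms race outputs a perfect strategy with probability at least $1-\delta$. It plays $O\big(LN^5\Delta^4\log^2(N\Delta/\delta)\big)$ games.*

**Proof:** By Lemma 6, all rounds succeed with probability at least $1-\delta/2$.

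Call a round *lucky* if $p$ is imperfect and $c$ is the critical position, or if $p$ is perfect and $c=1$. Whatever the past, a round is lucky with probability $1/N$. The number of lucky rounds is thus binomial with mean $R/N$. By the Chernoff bound, it exceeds $N\Delta$ with probability at least $1-\delta/2$.

Suppose that both events occur and that the output is imperfect. A perfect champion is never replaced, so $p$ was imperfect in every round. By Lemma 7, more than $N\Delta$ moves are then abandoned. This is impossible, since the game has at most $N\Delta$ moves.

Each round plays at most $1+LM(N\Delta+1)$ games, which gives the stated total. □

## 5 Comparative Results

### 5.1 Without Resignation

**Proposition 9** *For each $n$ there is a game without resignation, with $N=2n+2$ and $\Delta=2$, that has the following property. Whenever $2(3/4)^{n/2}\le\mu<1/2$, the map (1) has an equilibrium in which neither consensus strategy is perfect. Starting from uniform frequencies, the frequency of perfect strategies never exceeds $(3/4)^n$.*

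**Proof:** The first player begins by choosing a gamble or a corridor. In the gamble, the second player has one winning move and one losing move. In the corridor, the first player must continue $n$ times to win, and the alternative each time is to lose at once. Before each of these choices the second player makes a forced move. The only perfect strategy belongs to the first player, and it follows the whole corridor.

Let $z$ be the frequency of choosing the corridor, and $q_i$ the frequency of continuing at step $i$. Consider the states with $z\le1/2$, all $q_i\le3/4$, and all allele frequencies at least $\mu/2$.

In such a state the gamble wins with probability at least $\mu/2$. The fraction $g$ of the first player's wins that come from the corridor therefore satisfies

$$g\le\frac{2(3/4)^n}{\mu}\le\frac\mu2.$$

It follows that

$$z'=(1-\mu)g+\frac\mu2\le\mu,\qquad q_i'=(1-\mu)\big(g+(1-g)q_i\big)+\frac\mu2\le\frac34-\frac\mu4+\frac g4\le\frac34.$$

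This compact convex set of states is thus invariant, and it contains the uniform state. By Brouwer's theorem it contains an equilibrium. There $z\le\mu<1/2$, so the first player's consensus strategy gambles. □

Adding a resigning move at every position of this game removes all such equilibria, for every mutation rate covered by Theorem 3.

### 5.2 Without Sharing or Drift

Lemmas 4 and 6 use resignation only on the parasites' side. The next example has it only on that side.

**Proposition 10** *There is a distribution over games with fewer than $4n$ positions, in which the second player may always resign, and an imperfect second-player strategy $p$, with the following property. Suppose that a procedure learns, for each host it tries, only its result against $p$ and its simple fitness against the set of single-gene mutants of $p$. Then the probability that one of its first $T$ hosts defeats $p$ is at most $T2^{-n}$.*

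**Proof:** The game has an upper and a lower track, each with $n$ stages, and play begins on the upper one. At each stage the first player moves, and the second player then continues or resigns.

On the upper track, one of the first player's two moves stays there and the other drops to the lower track. Independent fair coins determine which allele does which. On the lower track, the first player's move is forced. If nobody resigns, the first player wins exactly when play ends on the upper track.

Let $p$ always continue. Its single-gene mutants are its knockouts. Exactly one of the $2^n$ hosts defeats $p$, and that host is uniformly random. Every other host meets exactly $n$ second-player positions, and so defeats exactly $n$ mutants.

Until the procedure tries the winning host, its observations are therefore constant. It can do no better than to guess $T$ times. □

On this game, Lemma 6 with a full window shows that shared fitness against the same mutants succeeds within $n$ generations, with high probability and a polynomial population. If the mutants are removed, the procedure sees only results against $p$, and the bound of Proposition 10 applies however fitness is assigned. If resignation is removed, $p$ is the only opponent, so no method that sees only results can solve all games in polynomial time.

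## 6 Interpretation

### 6.1 The Role of Losing Alleles

It is natural to design a representation so that it cannot express obviously bad moves. Propositions 9 and 10 show that this can be very costly. An allele that loses at once is useless to its carrier, but it lets the result of a game reveal that the opponent reached a particular position.

The two kinds of fitness use this information differently. Under simple fitness, selection among the parasites makes rarely visited positions more rewarding, as in Lemma 2. Proposition 10 uses a fixed set of mutants, so that effect is absent there. Under shared fitness, the division of each reward has a similar effect within one generation, as in Lemma 4.

### 6.2 Limits of the Results

Theorem 3 describes every state in which the dynamics (1) can stall. It does not show that they converge, and it does not exclude cycles. We also do not know whether the window can be removed from Theorem 8. A polynomial time bound for solving these games with a completely unmodified GA remains open.

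Our setting differs from Rosin and Belew's Nim experiments, which used tournament selection, genes that evaluate positions, and no resignation. We have not treated chance moves, hidden information, or genes shared among several positions. Our time bounds are far larger than the cost of backward induction on a known game graph. They concern what selection can achieve when it sees only wins and losses.

## 7 Conclusion

For alternating win/lose games of perfect information without chance, with one gene per position and the option to resign, drift provides the guidance that Rosin and Belew proposed. In the infinite-population GA with roulette wheel selection, gene-pool recombination and a small enough mutation rate, every equilibrium has a perfect consensus strategy. In large finite populations with fitness sharing, drift leads the losing side to a victory over any imperfect seed. When such victories are obtained by minimal changes within a random window, polynomially many rounds produce perfect play.
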